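# Dimension-free convergence of a general algorithm for variational Bayesian estimation of normal mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Titterington (2006) showed that, for a fixed normal mixture and in the large sample limit, the variational Bayesian iteration with step size $0<\varepsilon<2$ converges locally. We prove a finite-sample theorem that is uniform in the dimension $d$ and allows unknown, unequal and unstructured covariance matrices. Fix any positive lower bounds for the weights and for the total variation distances between components. Then, for a prior of moderate strength, a sample of the optimal order $d^2$ suffices, and neither the radius of convergence nor the linear rate depends on $d$. The limit is within $O(d^2/n)$ of the maximum likelihood estimator, and this order is attained. Under a prior mass condition, the limit is also the global optimum of the variational problem.

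**Keywords:** Normal mixture, Variational Bayes, EM algorithm, Linear convergence, High dimension

## 1 Introduction

The posterior distribution for a mixture model is intractable, and a common remedy is to approximate it by a distribution under which the labels $S$ and the parameters $\Theta$ are independent (Attias (1999)). Given data $Y$, one chooses $q=q^{(S)}q^{(\Theta)}$ to maximise the negative free energy

$$\int\sum_S q(S,\Theta)\log\frac{p(S,\Theta,Y)}{q(S,\Theta)}\,d\Theta. \tag{1}$$

Alternate optimisation of the two factors defines a mapping $T$ on the parameters. Following the work of Peters and Walker (1978) on maximum likelihood, Wang and Titterington (2006) studied the iteration

$$\Theta^{(k)}=(1-\varepsilon)\Theta^{(k-1)}+\varepsilon T(\Theta^{(k-1)}). \tag{2}$$

They proved that, almost surely as the sample size $n$ grows, it converges locally when $0<\varepsilon<2$, and that its limit is within $O(1/n)$ of the maximum likelihood estimator (MLE). The mixture is fixed in their argument. The necessary sample size, the neighbourhood and the rate are unspecified, and could all deteriorate with the dimension $d$.

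Later work on variational algorithms has not settled these questions. Zhang and Yang (2024) obtained geometric convergence, up to the statistical error, for regular parametric models, with constants that depend on the model. Bhattacharya et al. (2023) and Caprio et al. (2026) gave general contraction criteria, and applied them to two-component mixtures in which only a location is unknown. Wang and Yang (2024) and Pham et al. (2026) described the global optimum for overfitted mixtures on compact parameter spaces of fixed dimension.

Explicit dependence on $d$ is known for the EM algorithm, in work that follows Balakrishnan et al. (2017). Kwon and Caramanis (2020) and Segol and Nadler (2021) treated well-separated spherical components, and Bing et al. (2026) treated well-separated components with a common unknown covariance matrix. Wu and Zhou (2021) needed no separation, but considered a symmetric pair of components with known covariance. We know of no corresponding result, for either algorithm, when every component has its own unknown covariance matrix.

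In this paper we give such a result for both algorithms, over the whole range $0<\varepsilon<2$. The components may overlap heavily, the same sample is used at every step, and the required sample size has no logarithmic factor. We also determine how the distance to the MLE depends on $d$, and we show when the limit of (2) is the global maximiser of (1).

## 2 The mixture model and its variational approximation

Let $y_1,\ldots,y_n\in\mathbb R^d$ be a random sample from $p^*=\sum_{s=1}^m\pi_s^*p_s^*$, where $m\ge2$ and $p_s^*$ is normal with mean $\mu_s^*$ and precision matrix $\Gamma_s^*$. Write $\Theta=(\pi_s,\mu_s,\Gamma_s)_{s\le m}$ for a general parameter, and put

$$w=\min_s\pi_s^*,\qquad \delta=\min_{s\ne j}\mathrm{TV}(p_s^*,p_j^*),\qquad r_s^*=\pi_s^*p_s^*/p^*,$$

where TV is total variation distance. We assume that $w>0$ and $\delta>0$; note that $m\le1/w$. Expectations under $p^*$ and $p_s^*$ are denoted by $\mathbb E$ and $\mathbb E_s$, and sample averages by $\mathbb P_n$. The letters $c$ and $C$ stand for positive absolute constants, and $c_m$ and $C_m$ for constants depending only on $m$. Their values may change from line to line.

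The prior $\Pi$ is the conjugate one. The weights are symmetric Dirichlet with parameter $\lambda^0$. Independently for each $s$, $\Gamma_s$ is Wishart with $\nu^0$ degrees of freedom and mean $\nu^0(\Phi^0)^{-1}$, and $\mu_s$ given $\Gamma_s$ is normal with mean $\rho^0$ and precision $\beta^0\Gamma_s$. Given $\Theta$, put $N_s=n\pi_s$ and let $q_\Theta$ be the member of the conjugate family with hyperparameters

$$\begin{gathered}\lambda_s=N_s+\lambda^0,\quad \beta_s=N_s+\beta^0,\quad \nu_s=N_s+\nu^0,\quad \rho_s=(N_s\mu_s+\beta^0\rho^0)/\beta_s,\\ \Phi_s=N_s\Gamma_s^{-1}+N_s\beta^0\beta_s^{-1}(\mu_s-\rho^0)(\mu_s-\rho^0)^\top+\Phi^0.\end{gathered} \tag{3}$$

The optimal label probabilities are $r_{is}\propto\exp[\mathbb E_{q_\Theta}\log\{\pi_sp_s(y_i)\}]$, and $T(\Theta)$ has components

$$\pi_s^+=\frac1n\sum_ir_{is},\quad \mu_s^+=\frac{\sum_ir_{is}y_i}{\sum_ir_{is}},\quad (\Gamma_s^+)^{-1}=\frac{\sum_ir_{is}(y_i-\bar\mu_s)(y_i-\bar\mu_s)^\top}{\sum_ir_{is}}. \tag{4}$$

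Wang and Titterington take $\bar\mu_s=\mu_s$, whereas $\bar\mu_s=\mu_s^+$ gives exact coordinate ascent for (1). The two versions have the same fixed points, and our results cover both. Taking $r_{is}\propto\pi_sp_s(y_i)$ in (4) gives the EM mapping $T_0$, whose fixed points are the roots of the likelihood equations.

We measure the strength of the prior, relative to the true components, by

$$P=\lambda^0+\sqrt d\,\nu^0+\max_s\Big\{\beta^0+\beta^0\big|\Gamma_s^{*1/2}(\rho^0-\mu_s^*)\big|^2+\big\|\Gamma_s^{*1/2}\Phi^0\Gamma_s^{*1/2}\big\|_F\Big\},$$

where $\|\cdot\|_F$ is the Frobenius norm. As an illustration we use the *standard setting*, in which $\lambda^0=\beta^0=1$, $\rho^0=0$, $\nu^0=d+1$, $\Phi^0=dI$, $|\mu_s^*|^2=O(d)$, and the eigenvalues of $\Gamma_s^*$ are bounded above and away from zero. There $P=O(d^{3/2})$.

Let $\mathcal H$ be the Euclidean space of triples $(u,v,W)$, with $u\in\mathbb R$, $v\in\mathbb R^d$ and $W$ a symmetric matrix, under the norm

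$$\|(u,v,W)\|_{\mathcal H}^2=u^2+|v|^2+\tfrac12\|W\|_F^2.$$

Its dimension is $K=(d+1)(d+2)/2$, and we write $\mathbf 1=(1,0,0)$. We identify $\Theta-\Theta^*$ with $\theta=(u_s,v_s,W_s)_{s\le m}\in\mathcal H^m$ through the affine relations

$$\pi_s=\pi_s^*(1+u_s),\quad \mu_s=\mu_s^*+\Gamma_s^{*-1/2}v_s,\quad \Gamma_s=\Gamma_s^{*1/2}(I-W_s)\Gamma_s^{*1/2},$$

and set $\|\theta\|^2=\sum_s\pi_s^*\|\theta_s\|_{\mathcal H}^2$. This is the norm given by the complete-data Fisher information. The closed ball of radius $R$ about $\Theta^*$ is $\mathcal B(R)$. Its points need not have weights summing to one, although (2) preserves that constraint.

For $x=\Gamma_s^{*1/2}(y-\mu_s^*)$ put $\phi_s(y)=(1,x,xx^\top-I)\in\mathcal H$. For $g\in\mathcal H^m$ write $g_s(y)=\langle g_s,\phi_s(y)\rangle_{\mathcal H}$. This is a general polynomial of degree at most two, and $\mathbb E_sg_s(y)^2=\|g_s\|_{\mathcal H}^2$. Define a symmetric operator $J$ and a number $\kappa$ by

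$$\langle g,Jg\rangle=\|g\|^2-\mathbb E\Big\{\sum_sr_s^*g_s\Big\}^2,\qquad \kappa=\min_{\|g\|=1}\mathbb E\Big\{\sum_sr_s^*g_s\Big\}^2. \tag{5}$$

By Jensen's inequality the spectrum of $J$ lies in $[0,1-\kappa]$. In the language of Dempster et al. (1977), $J$ is the fraction of missing information.

## 3 Convergence of the generalised iterative algorithm in arbitrary dimension

**Theorem 1** *There are absolute constants $c_0,C>0$ with the following property. Let $0<\varepsilon<2$, $\zeta=\min\{\kappa,2/\varepsilon-1\}$, $0<\alpha\le\zeta/2$, $a=c_0w\alpha$ and $t\ge1$. If*

$$n\ge a^{-6}(d^2+P+t^2), \tag{6}$$

*then the following statements hold with probability at least $1-e^{-t}$.*

*(i) The mapping $T$ has exactly one fixed point $\hat\Theta$ in $\mathcal B(a^2)$, and*

$$\|\hat\Theta-\Theta^*\|\le\frac C\kappa\Big\{\sqrt{\frac{md^2+t}n}+\frac{d^2+P}{wn}\Big\}. \tag{7}$$

*(ii) For every $\Theta^{(0)}\in\mathcal B(a^2)$, the iterates (2) stay in $\mathcal B(a^2)$ and*

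$$\|\Theta^{(k)}-\hat\Theta\|\le\{1-\varepsilon(\zeta-\alpha)\}^k\,\|\Theta^{(0)}-\hat\Theta\|.$$

*(iii) Both statements hold for $T_0$, with a fixed point $\tilde\Theta$. For this part $P$ may be replaced by $0$.*

To make the theorem free of the dimension we need a lower bound for $\kappa$.

**Proposition 1** *Every normal mixture satisfies*

$$\kappa\ge c_m\,w\,\delta^{2m(m+1)}\qquad\text{and}\qquad \kappa\ge1-C\Big\{w^{-1}\max_{s\ne j}\int\sqrt{p_s^*p_j^*}\Big\}^{1/2}.$$

By the first bound, the radius, the rate and the factor $a^{-6}$ can be chosen to depend only on $w$, $\delta$ and $\varepsilon$. The means and covariance matrices otherwise enter only through $P$, and for EM they do not enter at all. By the second bound, $\kappa\ge1/2$ when the overlaps are at most $cw$, and the dependence on $1/w$ is then polynomial for every $m$.

For a fixed mixture and prior, the choice $t=2\log n$ and the Borel–Cantelli lemma recover the theorem of Wang and Titterington. The same conclusion now holds whenever $d^2+P=o(n)$ and $w$ and $\delta$ stay away from zero.

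The order $d^2$ in (6) and the leading term in (7) are optimal in $d$ and $n$. Even for a single normal distribution the minimax error is of order $\min(1,d/\sqrt n)$ in total variation (Devroye et al. (2020)), and hence at least of that order in our norm.

The range of step sizes is also optimal. The function $\sum_s\pi_s(\mu_s-\bar y)$, where $\bar y$ is the sample mean, has non-zero derivative and vanishes on the range of $T$. Hence $\nabla T(\hat\Theta)$ is singular, and the derivative of (2) has the eigenvalue $1-\varepsilon$. Contraction is therefore impossible for $\varepsilon\ge2$.

The proofs are in the Appendix, and we outline them here. Appendix A expresses $T$ through the gradient of a convex function, and Appendix B deduces Theorem 1 from a uniform bound on its Hessian. The contraction argument is that of Peters and Walker; the difficulty lies in the uniform bound. A polynomial $g_s$ of unit norm can be arbitrarily large on data from another component. It can also be of order $d$ at any chosen observation, so small changes of $\Theta$ can reverse individual label probabilities. Appendices C and D show that $|g_s(y_i)|$ is nevertheless at most a constant plus a multiple of $-\log r_s^*(y_i)$, apart from an excess whose mean square is small uniformly in $g$. Appendix E proves Proposition 1.

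## 4 The distance between the variational Bayesian estimator and the MLE

As in Wang and Titterington (2006), the MLE is the root $\tilde\Theta$ of the likelihood equations near $\Theta^*$. Let $\mathbf z=(\mathbf 1/\pi_s^*)_{s\le m}$.

**Theorem 2** *On the event constructed in the proof of Theorem 1,*

$$\|\hat\Theta-\tilde\Theta\|\le\frac{C(d^2+P)}{\kappa wn},\qquad \Big\|\hat\Theta-\tilde\Theta+\frac K{2n}(I-J)^{-1}J\mathbf z\Big\|\le\frac{C(\alpha d^2+P)}{\kappa^2wn}. \tag{8}$$

*Both bounds remain true if $\hat\Theta$ is replaced by the mean of $q_{\hat\Theta}$.*

*Proof.* Put $\Delta=(d^2+P)/(wn)$. In Appendix A we write $T(\theta)=\Psi(\theta,b(\theta))$ and $T_0(\theta)=\Psi(\theta,0)$. By (15), both partial derivatives of $\Psi$ are within $\alpha$ of $J$. Thus $D=\hat\theta-\tilde\theta$ and $\hat b=b(\hat\theta)$ satisfy

$$(I-J)D=J\hat b+E,\qquad \|E\|\le\alpha(\|D\|+\|\hat b\|).$$

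Since $\alpha\le\kappa/2$ and $\|\hat b\|\le C\Delta$, we obtain $\|D\|\le C\Delta/\kappa$, and then $\|E\|\le C\alpha\Delta/\kappa$. By (12) and (13),

$$\Big\|\hat b+\frac K{2n}\mathbf z\Big\|\le C\Big\{\frac P{wn}+\Delta^2+a^2\Delta\Big\}.$$

As $\Delta\le\alpha$ and $a^2\le\alpha$, the second bound follows. Finally, (11) and the formula $(n\hat\pi_s+\lambda^0)/(n+m\lambda^0)$ for the mean weights show that the mean of $q_{\hat\Theta}$ is within $CP/(wn)$ of $\hat\Theta$. ∎

Take the inner product with $\mathbf z$ in the second bound, and use $\|\mathbf z\|\le1/w$ and $(I-J)^{-1}J\ge J$. This gives

$$\sum_s\frac{\tilde\pi_s-\hat\pi_s}{\pi_s^*}\ge\frac K{2n}\sum_{s<j}\Big(\frac1{\pi_s^*}-\frac1{\pi_j^*}\Big)^2\mathbb E(r_s^*r_j^*)-\frac{C(\alpha d^2+P)}{\kappa^2w^2n}.$$

For example, in the standard setting take weights $1/3$ and $2/3$, identity covariances, and means at unit distance. Then $\delta$ and $\mathbb E(r_1^*r_2^*)$ are positive constants. Fix a small $\alpha$, and let $d\to\infty$ with $d^2/n\to0$. With probability tending to one, $\tilde\pi_1-\hat\pi_1$ lies between two positive multiples of $d^2/n$. The order in (8) is therefore attained by a single weight, and the two estimates of that weight agree to within $o_p(n^{-1/2})$ if and only if $d^4/n\to0$.

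## 5 Global optimality of the limit

Since (1) may be multimodal, local convergence does not by itself identify $q_{\hat\Theta}$ with the variational approximation. The next theorem does so, with no compactness assumption.

**Theorem 3** *There is $\tau>0$, depending only on $w$ and $\delta$, with the following property. Suppose that $t\ge1$,*

$$n\ge(d^2+P+t^2)/\tau\qquad\text{and}\qquad\Pi\{\mathcal B(\tau)\}\ge e^{-n\tau}.$$

*Then, with probability at least $1-3e^{-t}$, every fixed point of $T$ at which (1) is within $n\tau$ of its maximum is a relabelling of $\hat\Theta$. In particular, the maximiser of (1) is unique up to relabelling, and its parameter factor is $q_{\hat\Theta}$.*

The proof is in Appendix F. For a fixed mixture and prior, both conditions hold for all large $n$. In the standard setting, the prior density on $\mathcal B(\tau)$ is at least $\exp\{-O(d^2\log2d)\}$, and this ball contains a cube, in $mK-1$ coordinates, with side of order $1/d$. A sample of order $d^2\log2d$ is then sufficient.

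## 6 Conclusion

For normal mixtures with unrestricted covariance matrices, the generalised variational algorithm contracts on a ball of dimension-free radius once the sample size is a constant multiple of $d^2+P$. Its limit has the optimal estimation error and, under a prior mass condition, is the variational optimum. Its agreement with the MLE is more sensitive to the dimension: for a single mixing weight, first-order equivalence can require $n$ to be much larger than $d^4$.

We have not optimised the powers of $w$, $\kappa$ and $\delta$. For separated components with spherical or common covariance, the EM results cited in Section 1 give larger basins in those smaller models. Our statement about the algorithm is local, and the choice of a starting value is a separate problem.

## Appendix: Proofs

We use two facts about a non-zero polynomial $f$ of degree at most two in a normal vector of any dimension, with $L^2$ norm $\|f\|_2$. For an absolute constant $C_G\ge4$ and all $x>0$,

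$$E\exp\{|f|/(C_G\|f\|_2)\}\le2,\qquad \Pr(|f|\le x\|f\|_2)\le C\sqrt x; \tag{9}$$

see Chapter 6 of Janson (1997) and Carbery and Wright (2001), respectively. The Bernstein, symmetrisation, contraction, bounded-difference and Vapnik–Chervonenkis inequalities are used in their standard forms (Boucheron et al. (2013)).

### Appendix A *The iteration in standardised coordinates.*

For $h\in\mathcal H^m$ put

$$r_s^h=\frac{r_s^*e^{h_s}}{\sum_jr_j^*e^{h_j}},\qquad \Lambda_n(h)=\mathbb P_n\log\sum_sr_s^*e^{h_s}.$$

The gradient $\nabla\Lambda_n(h)$ has blocks $\mathbb P_n(r_s^h\phi_s)/\pi_s^*$. Let $V(y;g,h)$ be the variance of $g_s(y)$ when $s$ is drawn with probabilities $r_s^h(y)$. The Hessian $J_n(h)$ satisfies $\langle g,J_n(h)g\rangle=\mathbb P_nV(\cdot;g,h)$, so that $\mathbb EJ_n(0)=J$. With $\mathbf e=(\mathbf 1,\ldots,\mathbf 1)$, the vector $\xi=\nabla\Lambda_n(0)-\mathbf e$ has mean zero.

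We now describe three mappings that act on each block separately. Fix $s$, omit it from the notation, and transform $y$, $\rho^0$ and $\Phi^0$ affinely so that $\mu_s^*=0$ and $\Gamma_s^*=I$. We bound derivatives by Cauchy's inequality on complex lines. Thus a holomorphic mapping bounded by $B$ on a complex ball of fixed radius has first and second derivatives bounded by $CB$ on a fixed smaller ball, in any dimension.

*Natural parameters.* Direct calculation gives $\log\{\pi_sp_s/(\pi_s^*p_s^*)\}=\langle\eta(\theta),\phi_s\rangle_{\mathcal H}$, where

$$\eta(\theta)=\Big(\log(1+u)+\tfrac12\{\log\det(I-W)+\operatorname{tr}W-v^\top(I-W)v\},\ (I-W)v,\ W\Big).$$

Since $|\log\det(I-W)+\operatorname{tr}W|\le\sum_{j\ge2}\|W\|_F^j/j$, this mapping is bounded by $C$ on the complex ball of radius $1/2$. Also $\eta(0)=0$ and $\nabla\eta(0)=I$. Hence

$$\|\nabla\eta(\theta)-I\|\le C\|\theta\|_{\mathcal H}\qquad(\|\theta\|_{\mathcal H}\le3/8). \tag{10}$$

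*The variational correction.* By (6), $\Delta=(d^2+P)/(wn)\le a^6/w$, which is small. Put $N=n\pi_s^*(1+u)$. By (3), the means of $\mu_s$ and $\Gamma_s$ under $q_\Theta$ are

$$\rho=v+\frac{\beta^0(\rho^0-v)}{N+\beta^0},\qquad \bar\Gamma=\Big(1+\frac{\nu^0}N\Big)\Big\{(I-W)^{-1}+\frac{\beta^0(v-\rho^0)(v-\rho^0)^\top}{N+\beta^0}+\frac{\Phi^0}N\Big\}^{-1}.$$

On the complex ball of radius $1/4$ we have $\operatorname{Re}N\ge3wn/4$. There $\theta^\circ=(u,\rho,I-\bar\Gamma)$ is holomorphic and, by the definition of $P$,

$$\|\theta^\circ-\theta\|_{\mathcal H}\le CP/(wn). \tag{11}$$

Let $\psi$ be the digamma function. The usual Dirichlet and Wishart expectations show that, up to a term not depending on $s$,

$$\mathbb E_{q_\Theta}\log\{\pi_sp_s(y)\}=\log\{\pi_s^*p_s^*(y)\}+\langle\eta(\theta^\circ),\phi_s(y)\rangle_{\mathcal H}+\chi(N),$$

where

$$\chi(N)=\psi(N+\lambda^0)-\log N+\frac12\sum_{j=1}^d\Big\{\psi\Big(\frac{N+\nu^0+1-j}2\Big)-\log\frac{N+\nu^0}2\Big\}-\frac d{2(N+\beta^0)}.$$

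Therefore $r_{is}=r_s^h(y_i)$ with $h=\eta(\theta)+b(\theta)$, where $b(\theta)=\eta(\theta^\circ)-\eta(\theta)+\chi(N)\mathbf 1$.

For $\operatorname{Re}z\ge1$ we have $\psi(z)=\log z-1/(2z)+O(|z|^{-2})$. The $j$th term in braces is thus $-j/(N+\nu^0)+O(d^2/|N|^2)$. Since $K/2=1/2+d(d+1)/4+d/2$, it follows from (10) and (11) that

$$\Big\|b(\theta)+\frac K{2N}\mathbf 1\Big\|_{\mathcal H}\le C\Big\{\frac P{wn}+\Delta^2\Big\} \tag{12}$$

on the complex ball of radius $1/4$. Consequently

$$\|b(\theta)\|_{\mathcal H}+\|\nabla b(\theta)\|\le C\Delta\qquad(\|\theta\|_{\mathcal H}\le1/8). \tag{13}$$

*From moments to parameters.* If $M=(M_0,M_1,M_2)$ is the $s$th block of $\nabla\Lambda_n(h)-\mathbf e$, then (4) reads

$$u^+=M_0,\quad v^+=\frac{M_1}{1+M_0},\quad W^+=I-\Big\{I+\frac{M_2}{1+M_0}-v^+v^{+\top}+(v^+-\bar v)(v^+-\bar v)^\top\Big\}^{-1},$$

with $\bar v=v$ or $\bar v=v^+$. Call this mapping $G(M,\theta)$. It is holomorphic and bounded by $C$ on a complex ball of radius $c$, because $\|I-(I+E)^{-1}\|_F\le2\|E\|_F$ when $\|E\|_F\le1/2$. It vanishes at the origin and its linear part is $M$. Hence, on a smaller ball,

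$$\|\nabla_MG-I\|+\|\nabla_\theta G\|\le C(\|M\|_{\mathcal H}+\|\theta\|_{\mathcal H}). \tag{14}$$

Applying these mappings to all blocks, define

$$\Psi(\theta,h)=G\big(\nabla\Lambda_n(\eta(\theta)+h)-\mathbf e,\ \theta\big).$$

Then $T(\theta)=\Psi(\theta,b(\theta))$ and $T_0(\theta)=\Psi(\theta,0)$.

### Appendix B *Proof of Theorem 1.*

All the probability is contained in the following lemma, which is proved in Appendix D.

**Lemma 1** *Let $0<a\le cw$, $t\ge1$ and $n\ge a^{-6}(d^2+t^2)$. With probability at least $1-e^{-t}$,*

$$\|\xi\|\le C\sqrt{(md^2+t)/n},\qquad \sup_{\|h\|\le3a^2}\|J_n(h)-J\|\le Ca/w.$$

We work on this event and take $c_0$ sufficiently small. Then $\|\xi\|\le Ca^3/\sqrt w$, $\Delta\le a^6/w$, and $\|J_n(h)\|\le2$ for $\|h\|\le3a^2$.

Let $\|\theta\|\le a^2$ and $\|h\|\le a^2$. By (10), $\|\eta(\theta)+h\|\le3a^2$, so the first argument of $G$ has norm at most $\|\xi\|+6a^2\le7a^2$. Every block of either argument thus has norm at most $7a^2/\sqrt w$. The norm of a block-diagonal operator is the largest norm of its blocks. Also $\|b(\theta)\|\le a^2$ by (13). The chain rule, with (10), (13), (14) and Lemma 1, now gives

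$$\max\{\|\nabla_\theta\Psi-J\|,\ \|\nabla_h\Psi-J\|,\ \|\nabla T-J\|\}\le Ca/w\le\alpha. \tag{15}$$

The same estimates give

$$\|T(0)\|\le C(\|\xi\|+\Delta)\le\alpha a^2. \tag{16}$$

The spectrum of $(1-\varepsilon)I+\varepsilon J$ lies in $[1-\varepsilon,1-\varepsilon\kappa]$, so its norm is at most $1-\varepsilon\zeta$. By (15), the mapping $(1-\varepsilon)\theta+\varepsilon T(\theta)$ is Lipschitz on $\mathcal B(a^2)$ with constant $1-\varepsilon(\zeta-\alpha)\le1-\varepsilon\alpha$. By (16) it maps this ball into itself. Banach's fixed point theorem gives the existence and uniqueness of $\hat\Theta$, and part (ii).

The mapping $T$ itself has Lipschitz constant at most $1-\kappa+\alpha\le1-\kappa/2$. Hence $\|\hat\theta\|\le2\|T(0)\|/\kappa$, which is (7). Part (iii) follows by the same argument with $b=0$. ∎

### Appendix C *A lemma on the largest values of linear forms.*

Decomposition by dyadic ranks is familiar from the work of Bourgain (1999) and Adamczak et al. (2010) on sample covariance matrices. Here the linear forms have exponential tails only after subtraction of a random offset, which may be arbitrarily large.

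**Lemma 2** *Let $(X_i,\ell_i)$, $i\le n$, be independent and identically distributed, with $X_i$ in a Euclidean space and $\ell_i\ge0$. Suppose that*

$$E\exp(|\langle u,X_1\rangle|-\ell_1)\le1\quad\text{for }\|u\|\le1,\qquad E\exp(\|X_1\|-\ell_1)\le e^d.$$

*Let $t\ge1$. With probability at least $1-2e^{-t}$, for all $\|u\|\le1$ and $1\le k\le n$, the $k$ largest of the numbers $z_i=(\langle u,X_i\rangle-3\ell_i)_+$ have sum of squares at most*

$$C\{d^2+t^2+k\log^2(en/k)\}.$$

*Proof.* By Markov's inequality, with probability at least $1-e^{-t}$ we have $\|X_i\|\le B+\ell_i$ for all $i$, where $B=d+t+\log n$.

For $2^j\le n$, a *pattern of depth $j$* consists of disjoint index sets $I_0,\ldots,I_j$, with $|I_0|=1$ and $|I_l|=2^{l-1}$ for $l\ge1$, and positive weights $\gamma_0,\ldots,\gamma_j$ with $\gamma_l/\gamma_{l-1}\in\{1,1/2\}$. List the indices block by block, in increasing order within each block, and put $\gamma(i)=\gamma_l$ for $i\in I_l$. Let $u_i$ be the unit vector along $\sum\gamma(i')X_{i'}$, the sum being over the indices listed before $i$. Put $u_i=0$ if this sum vanishes.

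For a fixed pattern, successive conditioning gives

$$E\exp\sum_{i\in I_j}(|\langle u_i,X_i\rangle|-\ell_i)\le1.$$

The $u_i$ are unchanged when the weights are rescaled. Up to rescaling, the number of patterns of depth $j$ is at most

$$2^j\prod_{l\le j}(en/2^l)^{2^l}\le\exp\{C2^j\log(en/2^j)\}.$$

Hence, with probability at least $1-e^{-t}$, every pattern of every depth $j$ satisfies

$$\sum_{i\in I_j}(|\langle u_i,X_i\rangle|-\ell_i)\le b_j:=t+C2^j\log(en/2^j). \tag{17}$$

Assume that both events occur, and fix $u$ and $k$. Order the values as $z_{(1)}\ge z_{(2)}\ge\cdots$, where we may suppose that $z_{(1)}>0$. Let $j$ range over the non-negative integers with $2^j\le k$ and $z_{(2^j)}>0$. Let $I_j$ consist of the indices with ranks in $(2^{j-1},2^j]$, and let $x_j$ be the largest integer power of two not exceeding $z_{(2^j)}$. The sum to be bounded is at most $4A^2$, where $A^2=\sum_j2^jx_j^2$.

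Put $\gamma_j=\max_{l\le j}2^{l-j}x_l$. These sets and weights form a pattern, as does each initial segment of them. Moreover $\gamma_j\ge x_j$ and $\sum_j2^j\gamma_j^2\le2A^2$.

Let $S$ be the largest norm of a partial sum of $\sum\gamma(i)X_i$, taken in the listed order. Expanding the square one term at a time gives

$$S^2\le\sum\gamma(i)^2\|X_i\|^2+2S\sum\gamma(i)|\langle u_i,X_i\rangle|.$$

Therefore, by (17),

$$S\le\Big\{\sum\gamma(i)^2\|X_i\|^2\Big\}^{1/2}+2\sum\gamma(i)|\langle u_i,X_i\rangle|\le\sqrt2BA+3\sum\gamma(i)\ell_i+2\sum_j\gamma_jb_j.$$

All the listed $z_i$ are positive, so

$$\frac{A^2}2\le\sum\gamma(i)z_i\le S-3\sum\gamma(i)\ell_i\le CA\Big\{B+\Big(\sum_j2^{-j}b_j^2\Big)^{1/2}\Big\}.$$

Finally, $\sum_j2^{-j}b_j^2\le C\{t^2+k\log^2(en/k)\}$ and $\log^2n\le Ck\log^2(en/k)$. ∎

### Appendix D *Proof of Lemma 1.*

We use three events, each with probability at least $1-e^{-t}/3$.

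*The gradient.* We have $\langle\xi,g\rangle=(\mathbb P_n-\mathbb E)\sum_sr_s^*g_s$. For $\|g\|=1$ and $j\ge2$, Jensen's inequality and (9) give

$$\mathbb E\Big|\sum_sr_s^*g_s\Big|^j\le\sum_s\pi_s^*\mathbb E_s|g_s(y)|^j\le2\,j!\,C_G^jw^{-(j-2)/2}.$$

Apply Bernstein's inequality on a $1/2$-net of the unit sphere with at most $5^{mK}$ points. Since $mK+t\le wn$, the bound for $\|\xi\|$ follows.

*Large values.* Put $\ell_s=-\log r_s^*$ and $L=\log(1/a)$, so that $L\ge\max(1,\log m)$. For any non-negative function $F$,

$$\mathbb E(e^{-\ell_s}F)=\pi_s^*\mathbb E_sF. \tag{18}$$

In standardised coordinates, $\|\phi_s\|_{\mathcal H}^2=1+d/2+|x|^4/2\le(2d+|x|^2)^2$ and $\mathbb E_se^{|x|^2/4}=2^{d/2}$. Together with (9) and (18), this shows that $X_i=\phi_s(y_i)/C_G$, with offsets $\ell_s(y_i)+1$, satisfy the hypotheses of Lemma 2.

Apply that lemma for each $s$, with $t+\log(6m)$ in place of $t$ and with $k=\lceil a^6n\rceil$. Since $d^2+t^2\le k\le2a^6n$, the bound on the sum of squares is at most $CkL^2$. In particular the $k$th largest value is at most $CL$. Put

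$$U_s(y)=C_1\{\ell_s(y)+L\},$$

where $C_1\ge6C_G$ is a sufficiently large absolute constant. Considering both $g_s$ and $-g_s$, we find that

$$\mathbb P_n\big[\{L^2+(|g_s(y)|-U_s)^2\}\,1\{|g_s(y)|>U_s\}\big]\le Ca^6L^2 \tag{19}$$

for all $s$ and all $\|g_s\|_{\mathcal H}\le1$. The same bound holds with $\mathbb E$ in place of $\mathbb P_n$, because (9) and (18) give $\mathbb E\exp\{(|g_s(y)|-U_s)/C_G\}\le2a^6$.

*A pointwise comparison.* Let $\|g\|\le\sqrt w$ and $\|h\|\le3a^2$. Write $h=\sigma f$, with $\|f\|\le\sqrt w$ and $\sigma=3a^2/\sqrt w\le3a^{3/2}$. All blocks of $g$ and $f$ have norm at most one, and $\sigma C_1\le1/2$ since $a$ is small. Fix $y$, and let $z$ be the largest of zero and the $2m$ numbers $|g_s(y)|-U_s(y)$ and $|f_s(y)|-U_s(y)$.

Let $0\le\lambda\le\sigma$. The numerator of $r_s^{\lambda f}$ is at most $\exp\{-\ell_s/2+(L+z)/2\}$. Some $j$ has $\ell_j\le\log m\le L$, so the denominator is at least $\exp(-2L-z/2)$. It follows that $r_s^{\lambda f}\le e^{-\ell_s/4}$ whenever $\ell_s>12(L+z)$. Splitting the sum at this value, and using $m\le e^L$, we obtain

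$$\sum_sr_s^{\lambda f}(U_s+z)^3\le C(L+z)^3. \tag{20}$$

The case $f=g=0$ gives $\sum_sr_s^*U_s^3\le CL^3$.

Let $\bar g_s(y)$ be $g_s(y)$ truncated to $[-U_s(y),U_s(y)]$, and put

$$\bar V(y;g)=\sum_sr_s^*\bar g_s^2-\Big(\sum_sr_s^*\bar g_s\Big)^2.$$

By (20), $0\le\bar V\le CL^2$ and $0\le V(y;g,h)\le C(L+z)^2$. If $z=0$, then $\bar V(y;g)=V(y;g,0)$. In that case the derivative of $V(y;g,\lambda f)$ in $\lambda$, which is a mixed third central moment of $g$, $g$ and $f$, is at most $CL^3$ in modulus by (20). In all cases, therefore,

$$|V(y;g,h)-\bar V(y;g)|\le C\sigma L^3+C(L^2+z^2)1\{z>0\}.$$

By (19), the average of the right-hand side, under either $\mathbb P_n$ or $\mathbb E$, is at most

$$Ca^{3/2}L^3+Cma^6L^2\le Ca. \tag{21}$$

*The truncated process.* By Schwarz's inequality and (18), the linear class $\{\sqrt{r_s^*}\,g_s:\|g_s\|_{\mathcal H}\le1\}$ has Rademacher average at most $\sqrt{K/n}$. At each $y$, the quantities $r_s^*\bar g_s$ and $r_s^*\bar g_s^2$ are functions of $\sqrt{r_s^*}\,g_s(y)$ that vanish at zero. Their Lipschitz constants are at most $1$ and $2\sqrt{r_s^*}\,U_s\le CL$, respectively. Also $|\sum_sr_s^*\bar g_s|\le CL$, so squaring this sum is a $CL$-Lipschitz operation.

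Symmetrisation, contraction and the bounded-difference inequality now give the third event, on which

$$\sup_{\|g\|\le\sqrt w}|(\mathbb P_n-\mathbb E)\bar V(\cdot;g)|\le CmL\sqrt{K/n}+CL^2\sqrt{t/n}\le CmL^2a^3\le Ca.$$

Combine this with (21), used for $\mathbb P_n$ at $h$ and for $\mathbb E$ at $0$. We obtain $|\langle g,\{J_n(h)-J\}g\rangle|\le Ca$ whenever $\|g\|^2\le w$, as required. ∎

### Appendix E *Proof of Proposition 1.*

Dimension-free identifiability results for normal mixtures were obtained by Liu and Moitra (2021, 2022) and Bakshi et al. (2022). The idea of eliminating components by a differential operator is taken from Liu and Moitra, who apply it to generating functions. We apply a Wronskian operator to the densities, along the Gaussian rotation of Maurey and Pisier (see Pisier (1986)).

**Lemma 3** *Let $p_1,\ldots,p_m$ be normal densities with $\mathrm{TV}(p_1,p_s)\ge\delta$ for $s\ge2$, and let $g_1,\ldots,g_m$ be real polynomials of degree at most two. Then*

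$$\int\Big|\sum_sg_sp_s\Big|\ge c_m\delta^{m(m+1)}\Big(\int g_1^2p_1\Big)^{1/2}.$$

*Proof.* We first prove an inequality on the circle, with norms taken under the uniform distribution. Let $Q_s$ and $A_s$ be real trigonometric polynomials in $\vartheta$ of degree at most two. Suppose that the derivatives satisfy $\|A_s'\|_2\ge\delta_1$ for $s\ge2$, where $0<\delta_1\le1$. We claim that $F=Q_1+\sum_{s\ge2}Q_se^{A_s}$ satisfies

$$\|F\|_1\ge c_m\delta_1^{m(m+1)}\|Q_1\|_2. \tag{22}$$

Assume that $Q_1\ne0$. Among the functions $Q_se^{A_s}$, $s\ge2$, choose a basis $f_1,\ldots,f_k$ of their span, and call the corresponding exponents $B_1,\ldots,B_k$. With Wr denoting the Wronskian, define

$$L_jf=e^{-B_1-\cdots-B_j}\,\mathrm{Wr}(f_1,\ldots,f_j,f)=\sum_{l=0}^jH_{jl}f^{(l)},\qquad 0\le j\le k.$$

The $l$th derivative of $f_i$ is $e^{B_i}$ times a trigonometric polynomial of degree at most $2+2l$. Hence each $H_{jl}$ is a real trigonometric polynomial of degree at most $j(j+3)$. The leading coefficient $V_j=H_{jj}$ is not identically zero, since $f_1,\ldots,f_j$ are analytic and linearly independent.

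The monic operators $M_j=V_j^{-1}L_j$ satisfy

$$M_j=\Big(\frac d{d\vartheta}-B_j'-\frac{V_j'}{V_j}+\frac{V_{j-1}'}{V_{j-1}}\Big)M_{j-1}. \tag{23}$$

Indeed $M_{j-1}f_j=e^{B_j}V_j/V_{j-1}$, so both sides are monic of order $j$ and annihilate $f_1,\ldots,f_j$. The identity extends to complex $\vartheta$.

Consider the non-zero members of the family $\{H_{jl},L_jQ_1,B_j'\}$ as Laurent polynomials in $z=e^{i\vartheta}$. Their number and degrees are at most $C_m$. For any $R\ge1$ there is therefore a point $z_0=e^{i\vartheta_0}$ on the circle $|z|=R$ at distance at least $c_mR$ from all their roots. Factorising a member $Q$ into linear factors gives

$$|Q'(\vartheta_0)|\le C_m|Q(\vartheta_0)|,\qquad |Q(\vartheta_0)|\ge c_m\max_{|z|=R}|Q|\ge c_m\|Q\|_2, \tag{24}$$

with constants independent of $R$. The last step uses Parseval's identity and the fact that the coefficients of $z^l$ and $z^{-l}$ have equal moduli. Since $B_j'$ has no constant term, the same argument gives $|B_j'(\vartheta_0)|\ge c_mR\delta_1$.

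Evaluate (23) at $\vartheta_0$ and use (24). In passing from $M_{j-1}$ to $M_j$, the largest modulus of a coefficient is multiplied by at most $|B_j'(\vartheta_0)|+C_m$, while

$$|M_jQ_1(\vartheta_0)|\ge\{|B_j'(\vartheta_0)|-C_m\}\,|M_{j-1}Q_1(\vartheta_0)|.$$

Choose $R=C_m'/\delta_1$, with $C_m'$ so large that the second factor is at least half the first. Then $Q=L_kQ_1$ satisfies

$$|Q(\vartheta_0)|\ge2^{-k}\max_l|H_{kl}(\vartheta_0)|\,|Q_1(\vartheta_0)|\ge c_m\max_l\|H_{kl}\|_2\,\|Q_1\|_2.$$

The degree of $Q$ is at most $k(k+3)+2\le m(m+1)$, so $|Q(\vartheta_0)|\le C_mR^{m(m+1)}\|Q\|_2$. Finally $L_kF=Q$, and integration by parts gives

$$\|Q\|_2^2=\sum_l(-1)^l\langle F,(H_{kl}Q)^{(l)}\rangle\le C_m\|F\|_1\max_l\|H_{kl}\|_2\,\|Q\|_2.$$

These three inequalities prove (22).

Next let $f$ be $\log(p_s/p_1)$ centred under $p_1$, and let $\sigma_s^2$ be its variance. Then $p_s=p_1e^f/\int p_1e^f$. If $C_G\sigma_s\le1$, then (9) and Jensen's inequality give

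$$\delta\le\int|e^f-1|\,p_1\le2^{C_G\sigma_s}-1\le C_G\sigma_s.$$

Thus $\sigma_s\ge\delta/C_G$ in every case.

Let $Z_1$ and $Z_2$ be independent standard normal vectors, and put

$$y(\vartheta)=\mu_1+\Gamma_1^{-1/2}(Z_1\cos\vartheta+Z_2\sin\vartheta),$$

where $\mu_1$ and $\Gamma_1$ are the mean and precision of $p_1$. Take $Q_s(\vartheta)=g_s(y(\vartheta))$ and $A_s(\vartheta)=\log(p_s/p_1)(y(\vartheta))$. Every $y(\vartheta)$ has density $p_1$, so $\int|\sum_sg_sp_s|=E\|F\|_1$.

The variables $Q_1(0)$ and $A_s(0)-A_s(\pi/2)$ are polynomials of degree at most two in $(Z_1,Z_2)$, with second moments $\int g_1^2p_1$ and $2\sigma_s^2$. By (9), with probability at least $1/2$ all of them have modulus at least $c_m$ times their $L^2$ norms. Their moduli are at most $C\|Q_1\|_2$ and $C\|A_s'\|_2$, respectively. On this event (22) applies with $\delta_1=c_m\delta$, and the lemma follows. ∎

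Applying Lemma 3 with each component in the first position gives

$$\mathbb E\Big\{\sum_sr_s^*g_s\Big\}^2\ge\Big(\int\Big|\sum_s\pi_s^*g_sp_s^*\Big|\Big)^2\ge c_m\delta^{2m(m+1)}\max_s\pi_s^{*2}\|g_s\|_{\mathcal H}^2.$$

The maximum is at least $w\|g\|^2/m$, which proves the first bound of Proposition 1. For the second, Schwarz's inequality and (9) give

$$\langle g,Jg\rangle=\sum_{s<j}\mathbb E\{r_s^*r_j^*(g_s-g_j)^2\}\le2\sum_s\pi_s^*\mathbb E_s\{(1-r_s^*)g_s^2\}\le C\|g\|^2\max_s\{\mathbb E_s(1-r_s^*)\}^{1/2}.$$

It remains to note that $\mathbb E_sr_j^*\le(\pi_j^*/\pi_s^*)^{1/2}\int\sqrt{p_s^*p_j^*}$ for $j\ne s$, and that $\sum_j(\pi_j^*/\pi_s^*)^{1/2}\le1/w$. ∎

### Appendix F *Proof of Theorem 3.*

In this appendix $O(\cdot)$ hides constants depending only on $w$ and $\delta$. Apply Theorem 1 with $\varepsilon=1$ and with $\alpha$ equal to half the first bound in Proposition 1. Condition (6) holds if $\tau$ is small. Since $T$ commutes with relabelling, it suffices to show that the fixed points in question have a relabelling in $\mathcal B(a^2)$. Write $p_\Theta=\sum_s\pi_sp_s$.

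*Identifiability.* There is $x>0$, depending only on $w$ and $\delta$, such that $\mathrm{TV}(p_\Theta,p^*)\le x$ implies that a relabelling of $\Theta$ lies in $\mathcal B(a^2/2)$. Statements of this kind are known (Bakshi et al. (2022)), and we derive this one from Lemma 3.

Let $0<x_1<\delta/2$. If no $p_j$ is within $x_1$ of $p_s^*$ in total variation, the lemma, applied to $2m$ densities, gives $2x\ge c_{2m}wx_1^{2m(2m+1)}$. For small $x$ we can therefore relabel so that $\mathrm{TV}(p_s,p_s^*)\le x_1$ for every $s$. Then $\int|\sum_s(\pi_s-\pi_s^*)p_s^*|\le2(x+x_1)$, and the lemma gives $\pi_s-\pi_s^*=O(x+x_1)$.

If $\Sigma=(I-W_s)^{-1}$ has eigenvalues $\sigma_j$, then

$$1-x_1\le\int\sqrt{p_sp_s^*}=\exp\{-v_s^\top(I+\Sigma)^{-1}v_s/4\}\prod_j\Big(\frac{2\sqrt{\sigma_j}}{1+\sigma_j}\Big)^{1/2}.$$

All factors are at most one, so for small $x_1$ every $\sigma_j$ is near one. Taking logarithms gives $|v_s|^2+\|W_s\|_F^2\le Cx_1$. The assertion follows on choosing first $x_1$ and then $x$. Put $\mathcal F=\{\Theta:\mathrm{TV}(p_\Theta,p^*)>x\}$.

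*A test.* We follow the prior mass and testing method for variational posteriors (Pati et al. (2018); Zhang and Gao (2020)), with a test of the kind introduced by Yatracos (1985).

For $\Theta\in\mathcal F$, let $f_1,\ldots,f_{2m}$ be the functions $\pi_sp_s$ and $\pi_s^*p_s^*$, let $f=\max_jf_j$, and let $M=\lceil8m/x\rceil$. Round each $f_j$ down to a multiple of $f/M$, and let $A_\Theta$ be the set on which the rounded version of $p_\Theta-p^*$ is positive. The rounding error is at most $mf/M$ and $\int f\le2$, so

$$\int_{A_\Theta}(p_\Theta-p^*)\ge3x/4.$$

The set $A_\Theta$ is a fixed Boolean combination of the sets $\{f_j\ge(l/M)f_{j'}\}$, $1\le l\le M$, each defined by a quadratic inequality. The class $\{A_\Theta\}$ therefore has Vapnik–Chervonenkis dimension $O(d^2)$. For small $\tau$, the event

$$\mathcal E=\Big\{\sup_{\Theta\in\mathcal F}|(\mathbb P_n-\mathbb E)1_{A_\Theta}|\le x/4\Big\}$$

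has probability at least $1-e^{-t}$. Under sampling from any $p_\Theta$ with $\Theta\in\mathcal F$, Hoeffding's inequality shows that it has probability at most $e^{-nx^2/2}$.

Put $R_n(\Theta)=\prod_ip_\Theta(y_i)/p^*(y_i)$ and $Z=\int R_n\exp(nx^21_{\mathcal F}/2)\,d\Pi$. By Fubini's theorem, $\mathbb E(Z1_{\mathcal E})\le2$. Hence $\log Z\le t+1\le2n\tau$ with probability at least $1-2e^{-t}$.

*The free energy.* Let $\mathcal L(q)$ be (1) minus $\sum_i\log p^*(y_i)$. Two applications of Jensen's inequality give

$$\mathcal L(q)\le\mathbb E_q\log R_n-\mathrm{KL}(q^{(\Theta)}\|\Pi)\le\log Z-\tfrac12nx^2q^{(\Theta)}(\mathcal F).$$

For comparison, take independent labels with probabilities $r_s^*(y_i)$, and let $q^{(\Theta)}$ be $\Pi$ conditioned on $\mathcal B(\tau)$. By (10) and $\|\mathbf e+\xi\|\le2$, this choice has

$$\mathcal L(q)=n\,\mathbb E_q\langle\eta(\theta),\mathbf e+\xi\rangle+\log\Pi\{\mathcal B(\tau)\}\ge-5n\tau.$$

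A fixed point $\Theta$ at which (1) is within $n\tau$ of its maximum thus satisfies $q_\Theta(\mathcal F)\le16\tau/x^2$, which is at most $1/2$ for small $\tau$.

*Locating the fixed point.* Let $\bar\Theta=(\bar\pi_s,\rho_s,\bar\Gamma_s)_s$ be the mean of $q_\Theta$, and let $\Theta'$ be drawn from $q_\Theta$. Any non-negative function of $\Theta'$ is at most twice its expectation at some point outside $\mathcal F$.

Apply this first to $\sum_s(\pi_s'-\bar\pi_s)^2$, whose expectation is at most $1/n\le\tau$. Outside $\mathcal F$ all weights are at least $3w/4$, and $\bar\pi_s=\pi_s+O(\tau)$. Hence $N_s\ge wn/2$ for every $s$. The normal–Wishart moments

$$\mathbb E_{q_\Theta}\|\bar\Gamma_s^{-1/2}\Gamma_s'\bar\Gamma_s^{-1/2}-I\|_F^2=\frac{d(d+1)}{\nu_s},\qquad \mathbb E_{q_\Theta}\{(\mu_s'-\rho_s)^\top\Gamma_s'(\mu_s'-\rho_s)\}=\frac d{\beta_s}$$

are consequently $O(\tau)$. There is thus a point $\Theta'\notin\mathcal F$ at which all three kinds of squared deviation are $O(\tau)$. After the relabelling that places $\Theta'$ in $\mathcal B(a^2/2)$,

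$$\|\bar\Theta-\Theta^*\|\le a^2/2+O(\sqrt\tau).$$

Solving (3) gives

$$\mu_s=\rho_s+\frac{\beta^0(\rho_s-\rho^0)}{N_s},\qquad \Gamma_s^{-1}=\frac{\nu_s}{N_s}\bar\Gamma_s^{-1}-\frac{\beta^0}{\beta_s}(\mu_s-\rho^0)(\mu_s-\rho^0)^\top-\frac{\Phi^0}{N_s}.$$

Hence $\|\Theta-\bar\Theta\|=O(P/n)=O(\tau)$. For small $\tau$ we conclude that $\Theta\in\mathcal B(a^2)$, and so $\Theta=\hat\Theta$.

Finally, (1) attains its maximum, since optimising over $q^{(\Theta)}$ leaves a continuous function of $q^{(S)}$ on a compact simplex. A maximiser is optimal in each factor, so its label probabilities are positive. The data affinely span $\mathbb R^d$ almost surely, so the weighted covariance matrices in (4) are non-singular. The maximiser therefore corresponds to a fixed point of $T$. ∎
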